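\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Hx}{{\mathcal{H}_\cX}}
\newcommand{\Hy}{{\mathcal{H}_\cY}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\eq}[1]{Eq.~(\ref{#1})}

\title{Iterating Kernel Bayes' Rule:\\ Exact Rates and a $\log\log n$ Horizon for Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy lost in repeated applications of kernel Bayes' rule is determined.
Suppose that the range assumptions of Fukumizu, Song and Gretton hold at each
step of a filtering problem, that the model is learned from $n$ examples, and
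that the initial kernel mean is known to within $n^{-\alpha}$. The minimax
error after $t$ given observations is then $n^{-\alpha\gamma_t}$ up to a
logarithmic factor, for an explicit geometric sequence $\gamma_t$. At the
smoothness of their main theorem, $\gamma_t=\frac49(\frac47)^{t-1}$, whereas
iterating their bounds gives $(\frac{16}{81})^t$. The rate is attained by their
filter with regularization that varies over time. The lower bound applies to
all estimators, and is realized by uniformly ergodic chains with fixed kernels
on the circle, and also with Gaussian kernels. The required sample size is thus
doubly exponential in $t$, and this remains true when the initial distribution
is known exactly. For the kernel Bayes filter itself, geometric decay of the
exponent is shown to occur even on typical observations, whatever the
regularization.
\end{abstract}

\section{Introduction}

Kernel means represent probabilities as elements of a reproducing kernel
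Hilbert space (RKHS), and allow marginalization and conditioning to be carried
out with Gram matrices \cite{Song09}. The kernel Bayes' rule (KBR) of Fukumizu,
Song and Gretton \cite{FSG} takes an estimate of the kernel mean of a prior,
together with a sample that describes the likelihood, and returns an estimate
of the kernel mean of the posterior. Since the output has the same form as the
input, the rule can be iterated. This gives a filter for state-space models in
which neither the transition nor the likelihood is known
\cite[Section 4.3]{FSG}.

The guarantees of \cite{FSG} concern a single application, and they lose
accuracy. Under the most favorable smoothness assumptions, a prediction step
turns an error $n^{-\alpha}$ into $n^{-2\alpha/3}$, and a Bayes step turns it
into $n^{-8\alpha/27}$. After $t$ observations the exponent has been multiplied
by $(16/81)^t$, so nothing is guaranteed beyond a multiple of $\log\log n$
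steps. One might expect this compounding to be an artifact of the analysis,
since a particle filter, for instance, has the same exponent at every fixed
time.

In this paper, we show that the compounding is real, and we find its exact
size. The assumptions of \cite{FSG} involve two smoothness indices: $\beta$ for
the density of the prior relative to the training distribution, and $\nu$ for
the posterior as a function of the observation. Put
\begin{equation}\label{eq:exponents}
  b=\frac{2\beta+1}{2\beta+2},\qquad
  \theta=\frac{b\nu}{1+b\nu},\qquad
  \gamma_t=\frac{b\nu}{1+\nu}\,\theta^{t-1}.
\end{equation}
Our main result is that an initial error $\eta$ becomes $\eta^{\gamma_t}$ after
$t$ observations. No estimator does better, for any $\beta\ge0$ and $\nu>0$.
The KBR filter attains this rate for $\beta\le1/2$ and $\nu\le2$, which is the
whole range in which the rates of \cite{FSG} improve with smoothness. In
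particular, the factor $16/81$ per step can be raised to $4/7$, and no further.
The bounds are uniform in $t$, and imply that consistent filtering from $n$
examples is possible precisely when $\theta^t\log n\to\infty$.

These conclusions do not follow from sharp rates for one step. We have
$\gamma_t>\gamma_1^t$ for $t\ge2$, so composing optimal one-step bounds gives
the wrong answer. The upper bound carries two norms through the recursion. The
lower bound uses a single time-homogeneous model, in which the error produced
at each step is the one to which the next step is most sensitive.

The closest earlier result is that of Xu et al.\ \cite{Xu22}, whose importance
weighted variant of KBR multiplies the exponent by
$\beta\nu/((1+\beta)(1+\nu))$ in one Bayes step, for $\beta,\nu\le1/2$. This
factor is smaller than $\theta$. Minimax rates are known for a single
conditional mean embedding \cite{Li22}, and rates for a single reweighting
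under target shift are given in \cite{LiuGuo26}. Kanagawa et al.\
\cite{Kanagawa16} prove consistency of a related filter, in which the
transition can be sampled. We know of no earlier lower bound for the iterated
rule.

Another relevant line of work bounds the propagation of errors through
Lipschitz estimates for Bayes' rule \cite{Sprungk20,WG25}, or through two-sided
mixing conditions \cite{LO04,Cantelobre24}. These results place conditions on
the likelihood or the transition, whereas the assumptions of KBR constrain only
the priors and posteriors. That posteriors can be very sensitive to weak
perturbations of the prior is known qualitatively \cite{OS14}. Our proofs use
the spectral estimates of regularization theory \cite{EHN}, as do those of
\cite{FSG}, and Le Cam's two-point method \cite{Tsybakov}.

Section \ref{sec:prelim} fixes the setting and the assumptions. Section
\ref{sec:upper} recalls the KBR filter and gives its rate. The lower bounds are
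stated in Section \ref{sec:lower}, together with an example concerning typical
observations. All proofs are collected in Section \ref{sec:proofs}.

\section{Preliminaries: kernel means and state-space models}
\label{sec:prelim}

Let $k_\cX$ and $k_\cY$ be measurable positive definite kernels on $\cX$ and
$\cY$, bounded by $1$, with separable RKHSs $\Hx$ and $\Hy$. We write
$k_x=k_\cX(\cdot,x)$ and $k_y=k_\cY(\cdot,y)$. The kernel mean of a probability
$\mu$ on $\cX$ is $m_\mu=\int k_x\,d\mu(x)$. Norms without a subscript are RKHS
norms or operator norms.

A {\em model} consists of a Markov kernel $K$ on $\cX$ with an invariant
probability $P_X$, a likelihood $p(y|x)$ with respect to a base measure on
$\cY$, and an initial distribution $\mu_0$. Given observations
$y_1,\dots,y_t$, the predictive distributions $\pi_j$ and the filtering
distributions $\mu_j$ are
\[
  \pi_j=\mu_{j-1}K,\qquad q_j(y)=\int p(y|x)\,d\pi_j(x),\qquad
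  d\mu_j(x)=\frac{p(y_j|x)\,d\pi_j(x)}{q_j(y_j)}.
\]
The aim is to estimate $m_{\mu_t}$. As in Theorem 6.6 of \cite{FSG}, the
observations are fixed.

Let $X\sim P_X$, and given $X$, draw $Y$ from the likelihood and $X^+$ from
$K(X,\cdot)$ independently. The uncentered covariance operators are
$C_{XX}=E[k_X\otimes k_X]$ and $C_{X^+X}=E[k_{X^+}\otimes k_X]$. We write
$\|f\|_2$ for the norm of $L^2(P_X)$, so that $\|f\|_2^2=\la f,C_{XX}f\ra$ on
$\Hx$. Let $C^{(j)}_{WW}=E[k_W\otimes k_W]$, where $W$ has density $q_j$.

Fix $\beta\ge0$, $\nu>0$ and $R\ge1$.

\medskip\noindent
{\bf Assumption (F)} For $j=1,\dots,t$, we have $q_j(y_j)>0$ and the following.
\begin{description}
\item[(F1)] Each of $\mu_{j-1}$ and $\pi_j$ has a density with respect to $P_X$
of the form $C_{XX}^\beta\xi$, with $\|\xi\|\le R$.
\item[(F2)] There is $U_j:\Hx\to\Hy$ with $\|U_j\|\le R$ such that
$S_j=(C_{WW}^{(j)})^\nu U_j$ gives the posterior expectations:
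$(S_jf)(y)=\int f(x)p(y|x)\,d\pi_j(x)/q_j(y)$ whenever $q_j(y)>0$.
\item[(F3)] $\sup_y|(S_jf)(y)|\le R\|f\|_2$ for all $f\in\Hx$.
\end{description}
Conditions (F1) and (F2) are the range assumptions of Theorems 6.1 and 6.6 of
\cite{FSG}, imposed at each step. Condition (F3) is an addition. It follows
from the Cauchy--Schwarz inequality if $q_j$ is positive and the posterior
satisfies (F1) for every value of the $j$th observation, that is, if the
iteration can be continued whatever is observed at time $j$.

The training sample consists of $n$ triples $(X_i,Y_i,X_i^+)$ with the law of
$(X,Y,X^+)$. They are either independent or read consecutively from one
stationary trajectory. An estimate $\wh m_0\in\Hx$ of $m_{\mu_0}$ is also
given. We call these data {\em $\eta$-accurate} if
$\|\wh m_0-m_{\mu_0}\|\le\eta$ and the empirical means of
\begin{equation}\label{eq:tensors}
  k_X\otimes k_X,\quad k_{X^+}\otimes k_{X^+},\quad k_{X^+}\otimes k_X,\quad
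  k_Y\otimes k_X\otimes k_X,\quad k_Y\otimes k_Y\otimes k_X
\end{equation}
are within $\eta$ of their expectations, in the norms of the tensor product
Hilbert spaces. For independent triples, each of the five deviations has mean
square at most $1/n$. For a trajectory of a uniformly ergodic chain it is
$O(1/n)$, since the covariances decay geometrically.

\section{Iteration of kernel Bayes' rule}
\label{sec:upper}

\subsection{The KBR filter}

We use the filter of \cite[Section 4.3]{FSG} in operator form, allowing the
regularization constants $\eps_j,\delta_j>0$ to depend on the step. Let
$\wh C_{XX}$ and $\wh C_{X^+X}$ be the empirical covariance operators. Given
$\wh m_{j-1}$, the prediction step computes
\begin{equation}\label{eq:predict}
  \wh s_j=(\wh C_{XX}+\eps_jI)^{-1}\wh m_{j-1},\qquad
  \wh r_j=(\wh C_{XX}+\eps_jI)^{-1}\wh C_{X^+X}\,\wh s_j .
\end{equation}
These functions estimate $s_j=d\mu_{j-1}/dP_X$ and $r_j=d\pi_j/dP_X$. The Bayes
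step forms the operators
\[
  \wh C_{WW}=\frac1n\sum_{i=1}^n\wh r_j(X_i)\,k_{Y_i}\otimes k_{Y_i},\qquad
  \wh C_{ZW}=\frac1n\sum_{i=1}^n\wh r_j(X_i)\,k_{X_i}\otimes k_{Y_i},
\]
whose weights may be negative, and returns
\begin{equation}\label{eq:update}
  \wh m_j=\wh C_{ZW}\bigl(\wh C_{WW}^2+\delta_jI\bigr)^{-1}\wh C_{WW}\,k_{y_j}.
\end{equation}
The same training sample is used at all steps.

\subsection{Consistency of the KBR filter}

The following bound is deterministic, so the reuse of the sample causes no
difficulty.

\begin{thm}\label{thm:upper}
Let $0\le\beta\le1/2$ and $0<\nu\le2$. There are $\Gamma,c\ge1$, depending only
on $\beta,\nu,R$, with the following property. Assume (F), and that the data
are $\eta$-accurate. Put $z_j=\Gamma\eta^{\theta^{j-1}}$ and suppose that
$z_t\le1$. For the regularization constants
\[
  \eps_j=z_j^{1/(1+\beta)}\ \ (j\le t),\qquad
  \delta_j=z_j^{2b/(1+b\nu)}\ \ (j<t),\qquad
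  \delta_t=z_t^{2b/(1+\nu)},
\]
we have
\[
  \|\wh m_t-m_{\mu_t}\|\le c\,\eta^{\gamma_t}.
\]
If $z_t>1$, the same bound holds for the estimator $0$.
\end{thm}

For $\beta=1/2$, $\nu=2$, and $\eta$ of order $n^{-\alpha}$ with
$\alpha\le1/2$, the first three exponents are
\[
  \tfrac49\alpha\approx0.44\alpha,\qquad
  \tfrac{16}{63}\alpha\approx0.25\alpha,\qquad
  \tfrac{64}{441}\alpha\approx0.15\alpha .
\]
Iterating the bounds of \cite{FSG} gives approximately $0.20\alpha$,
$0.039\alpha$ and $0.0077\alpha$.

The constants $\eps_j$ and $\delta_j$ increase with $j$. Moreover, an estimate
that is passed to the next step is regularized less than one that is reported,
much as in the undersmoothing of nuisance estimates in semiparametric
statistics. The constants for $j<t$ do not depend on $t$. One run therefore
serves all times, if \eq{eq:update} is evaluated twice per step.

\section{Limits of filtering with kernel means}
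\label{sec:lower}

\subsection{Lower bounds for all estimators}

Let $\cX=\cY=\R/\mathbb Z$. We take translation invariant kernels with
$k(x,x)=1$ and Fourier coefficients
\begin{equation}\label{eq:kernels}
  \wh k_\cX(\omega)\propto\frac1{1+\omega^2},\qquad
  \wh k_\cY(\omega)\propto\frac1{(2+|\omega|)\log^2(2+|\omega|)}
  \qquad(\omega\in\mathbb Z).
\end{equation}
Both are continuous and characteristic, and the first is a periodic Laplace
kernel. The chains in the next two theorems satisfy the Doeblin condition
\begin{equation}\label{eq:doeblin}
  K^2(x,\cdot)\ge\tfrac3{14}\,\varpi(\cdot)\quad\text{for all $x$, for some
  probability $\varpi$},
\end{equation}
so the lower bounds are not caused by slow mixing.

\begin{thm}\label{thm:lower}
Let $\beta\ge0$ and $\nu>0$, and use the kernels of \eq{eq:kernels}. There are
$R_0$ and $c$, depending only on $\beta,\nu$, such that the following holds
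with $\Phi(z)=c^{-1}z\log^{-c}(e/z)$ for all $t\ge1$, $0<\eta\le1$ and $n\ge1$.
\begin{description}
\item[(a)] There are two models, differing only in the initial distribution,
with
\[
  \|m_{\mu_0}-m_{\mu_0'}\|\le\eta,\qquad
  \|m_{\mu_t}-m_{\mu_t'}\|\ge\Phi(\eta^{\gamma_t}).
\]
\item[(b)] There are two models, differing only in the transition, such that
the laws of the training samples are within $1/2$ in total variation, under
either sampling scheme, and
\[
  \|m_{\mu_t}-m_{\mu_t'}\|\ge\Phi(n^{-\gamma_t/b}).
\]
\end{description}
Here $y_1=\dots=y_t=0$. All the models satisfy \eq{eq:doeblin}, and (F) with
$R=R_0$, and the operators $C_{XX}$ and $C_{WW}^{(j)}$ are injective.
\end{thm}

The same exponents occur for the Gaussian kernel, without the logarithm, if the
constants and the dimension may depend on $t$.

\begin{thm}\label{thm:gauss}
For each $t$, the conclusions of Theorem \ref{thm:lower} hold with
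$\Phi(z)=z/c$ for the Gaussian kernel $\exp(-|x-x'|^2/2)$ on finite sets
$\cX\subset\R^{2t+3}$ and $\cY\subset\R^{t+2}$. The sets may depend on $\eta$
or $n$, while $R_0$ and $c$ depend only on $\beta,\nu,t$.
\end{thm}

To state the minimax consequence, use the kernels of \eq{eq:kernels},
independent triples, and $0<\alpha\le1/2$. Let $\mathcal E_{n,t}$ be the
infimum of the errors that some estimator of $m_{\mu_t}$ can guarantee with
probability at least $9/10$, for all models and observations satisfying (F) and
all $\wh m_0$ within $n^{-\alpha}$ of $m_{\mu_0}$. Define
$\mathcal E^0_{n,t}$ in the same way for estimators that are given $\mu_0$
exactly.

\begin{cor}\label{cor:minimax}
Let $0\le\beta\le1/2$, $0<\nu\le2$ and $R\ge R_0$. With $c$ independent of $n$
and $t$,
\[
  \tfrac12\Phi(n^{-\alpha\gamma_t})\le\mathcal E_{n,t}\le c\,n^{-\alpha\gamma_t},
  \qquad
  \tfrac12\Phi(n^{-\gamma_t/b})\le\mathcal E^0_{n,t}\le c\,n^{-\gamma_t/2}.
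\]
In particular, each of $\mathcal E_{n,t_n}$ and $\mathcal E^0_{n,t_n}$ tends to
zero if and only if
\[
  \frac{\log\log n}{\log(1/\theta)}-t_n\to+\infty .
\]
\end{cor}

The horizon is thus located to within an additive constant. Equivalently, for a
small fixed error at time $t$, the logarithm of the required sample size is of
exact order $\theta^{-t}$. For $\beta=1/2$ and $\nu=2$ this is $(7/4)^t$.

\subsection{Typical observations}

In the models of Theorem \ref{thm:lower}, the likelihood is smooth in $y$ and
every $q_j$ is the uniform density. The value $0$ is therefore not an outlier,
and the choice of a version of the posterior plays no role. The sequences on
which the error is amplified nevertheless have small probability. This is
unavoidable in part (a): averaged over the observations, the total variation
distance between two exact filters is at most twice that between their initial
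distributions.

The KBR filter has no such protection. Its exponent can decay geometrically on
a sequence of probability $1/2$, in a model of arbitrary smoothness whose exact
filter is trivial.

\begin{thm}\label{thm:typical}
Let $\beta\ge0$, $\nu>0$ and $t\ge1$. There are $R$ and $c$ such that, for all
sufficiently small $\eta>0$, there is a finite model, with
$k_\cX(x,x')=\mathbf 1\{x=x'\}$ and a linear kernel on $\cY\subset\R^3$, that
has the following properties. One sequence $y_1,\dots,y_t$ has probability at
least $1/2$. Along it (F) holds, and each $y_j$ determines the hidden state.
For some $\wh m_0$ with $\|\wh m_0-m_{\mu_0}\|=\eta$, the KBR filter, run with
expectations in place of all empirical means, satisfies
\[
  \|\wh m_t-m_{\mu_t}\|\ge c^{-1}\eta^{(4/5)^t}
\]
for every choice of $\eps_1,\delta_1,\dots,\eps_t,\delta_t>0$.
\end{thm}

\subsection{Discussions concerning the scope of the bounds}

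First, the roughness of $k_\cY$ in \eq{eq:kernels} is needed only to match an
upper bound that holds for all kernels. For the periodic Mat\'ern kernel
$\wh k_\cY(\omega)\propto(1+\omega^2)^{-p}$ with $p>1/2$, Theorem
\ref{thm:lower} holds with $\nu$ replaced by $\nu'=(2\nu+1)p-1/2$ in
\eq{eq:exponents}. The required sample size is still doubly exponential.

Second, the error of $\wh m_0$ is arbitrary, as in \cite{FSG}. If $\mu_0$ is
known, or is described by an independent sample, the relevant lower bound is
part (b). It determines the ratio $\theta$ and the horizon, but leaves a factor
$2/b\le4$ in the exponent.

Third, we prove no matching upper bound for $\beta>1/2$ or $\nu>2$, and the
regularization in Theorem \ref{thm:upper} uses $\beta,\nu,R$ and $\eta$. In
Theorem \ref{thm:typical} the kernel $k_\cY$ is not characteristic, which the
theorems of \cite{FSG} allow, and we do not claim that $4/5$ is the worst
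possible ratio for typical observations.

\section{Proofs}
\label{sec:proofs}

We abbreviate $C=C_{XX}$ and $\wh C=\wh C_{XX}$. The letter $c$ denotes a
constant that may change from line to line. It does not depend on $t$ unless we
say so.

\subsection{The upper bound}

In this subsection $\beta\le1/2$, $\nu\le2$, the data are $\eta$-accurate, and
(F) holds. Put $\|f\|_\eps^2=\|f\|_2^2+\eps\|f\|^2$. Since $X$ and $X^+$ both
have law $P_X$,
\begin{equation}\label{eq:empnorm}
  \frac1n\sum_if(X_i)^2\le\|f\|_\eps^2,\qquad
  \frac1n\sum_if(X_i^+)^2\le\|f\|_\eps^2\qquad(\eps\ge\eta).
\end{equation}
The first lemma shows that the inversions in \eq{eq:predict} lose only a
constant factor, provided errors are measured against $\|\cdot\|_\eps$.

\begin{lma}\label{lma:weights}
Let $\eta\le z\le1$, $\eps=z^{1/(1+\beta)}$, and $r=C^\beta\xi$ with
$\|\xi\|\le R$. If $|\la f,\wh m-Cr\ra|\le\kappa z^b\|f\|_\eps$ for all
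$f\in\Hx$, then
\[
  \|(\wh C+\eps I)^{-1}\wh m-r\|_\eps\le2(\kappa+2R)z^b .
\]
\end{lma}

\begin{proof}
Note that $\eta\le\eps$, $\|r\|\le R$, and
$z\eps^{-1/2}=\eps^{\beta+1/2}=z^b$. The difference
$d=(\wh C+\eps I)^{-1}\wh m-r$ satisfies
\[
  (\wh C+\eps I)d=(\wh m-Cr)+(C-\wh C)r-\eps r.
\]
Take the inner product with $d$. Since $C+\eps I\le2(\wh C+\eps I)$, the left
hand side gives at least $\|d\|_\eps^2/2$. On the right, the first term gives
at most $\kappa z^b\|d\|_\eps$, and the second at most
$\eta R\|d\|\le Rz^b\|d\|_\eps$. The third gives at most
$\eps R\|(C+\eps I)^{-1/2}C^\beta\|\,\|d\|_\eps\le R\eps^{\beta+1/2}\|d\|_\eps$,
because $\beta\le1/2$.
\end{proof}

The next lemma treats the Bayes step. Its point is that the leading term
inherited from the prior involves only the weaker norm $\|f\|_2$.

\begin{lma}\label{lma:bayes}
Suppose that $\frac1n\sum_i(\wh r_j-r_j)(X_i)^2\le e^2$ with $e\ge\eta$, and
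that $\delta_j=\lambda^2$ with $0<\lambda\le1$. Then, for all $f\in\Hx$,
\[
  |\la f,\wh m_j-m_{\mu_j}\ra|\le
  c\,\frac e\lambda\,\|f\|_2+
  c\Bigl(\frac e\lambda\bigl(\eta^{1/2}+\lambda^{\nu/2}\bigr)
  +\frac\eta\lambda+\lambda^\nu\Bigr)\|f\| .
\]
\end{lma}

\begin{proof}
Write $B=C^{(j)}_{WW}$, $\wh B=\wh C_{WW}$, $g=S_jf$ and $d=\wh r_j-r_j$. Since
$0\le B\le I$, we have $\|g\|\le R\|f\|$. Let
\[
  \varphi(x)=\frac x{x^2+\lambda^2},\qquad
  \rho(x)=1-x\varphi(x)=\frac{\lambda^2}{x^2+\lambda^2}.
\]
On the whole real line, $|\varphi|\le1/\lambda$ and $0\le\rho\le1$. The
quantity $\la f,\wh m_j-m_{\mu_j}\ra$ is the value at $y_j$ of the function
\begin{equation}\label{eq:split}
  \varphi(\wh B)v-\rho(\wh B)g,\qquad
  v=\frac1n\sum_i\wh r_j(X_i)\bigl(f(X_i)-g(Y_i)\bigr)k_{Y_i},
\end{equation}
so it suffices to bound the norm of this function in $\Hy$.

Substitute $\wh r_j=r_j+d$ in $v$. The part containing $r_j$ has expectation
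zero by (F2). By the accuracy of the last two tensors in \eq{eq:tensors}, its
norm is at most $\eta R(\|f\|+\|g\|)$. By the Cauchy--Schwarz inequality,
\eq{eq:empnorm} and (F3), the part containing $d$ has norm at most
$e\bigl((1+R)\|f\|_2+\eta^{1/2}\|f\|\bigr)$. Hence
\begin{equation}\label{eq:firstterm}
  \|\varphi(\wh B)v\|\le\frac c\lambda
  \bigl(e\|f\|_2+(e\eta^{1/2}+\eta)\|f\|\bigr).
\end{equation}

The same substitution shows that $\Delta=\wh B-B$ has norm at most
$e+R\eta\le(1+R)e$. From $\wh B^2-B^2=\wh B\Delta+\Delta B$ and the resolvent
identity,
\[
  \rho(\wh B)=\rho(B)-\varphi(\wh B)\Delta\rho(B)-\rho(\wh B)\Delta\varphi(B).
\]
For $0\le a\le2$ and $x\ge0$ we have $x^a/(x^2+\lambda^2)\le\lambda^{a-2}$.
Thus, on $[0,1]$, $x^\nu\rho(x)\le\lambda^\nu$ and
$x^\nu\varphi(x)\le x^{\nu/2}\varphi(x)\le\lambda^{\nu/2-1}$. As
$g=B^\nu U_jf$, it follows that
\[
  \|\rho(\wh B)g\|\le
  R\bigl(\lambda^\nu+2\|\Delta\|\lambda^{\nu/2-1}\bigr)\|f\| .
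\]
Together with Eqs.~(\ref{eq:split}) and (\ref{eq:firstterm}), this proves the
lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $z_t>1$, then
$\|m_{\mu_t}\|\le1\le z_t^{b\nu/(1+\nu)}\le\Gamma\eta^{\gamma_t}$. Otherwise
$\eta\le z_1\le\dots\le z_t\le1$. We show by induction on $j\le t$ that
\begin{equation}\label{eq:induction}
  |\la f,\wh m_{j-1}-m_{\mu_{j-1}}\ra|\le z_j^b\|f\|_2+z_j\|f\|
  \qquad(f\in\Hx).
\end{equation}
For $j=1$ this follows from $\eta\le z_1$. Assume it for $j$, and write $z=z_j$
and $\eps=\eps_j$.

The right hand side of \eq{eq:induction} is at most $2z^b\|f\|_\eps$. Since
$m_{\mu_{j-1}}=Cs_j$, Lemma \ref{lma:weights} gives
$\|\wh s_j-s_j\|_\eps\le cz^b$. Next, $C_{X^+X}s_j=m_{\pi_j}=Cr_j$, so by
\eq{eq:empnorm},
\[
  |\la f,\wh C_{X^+X}\wh s_j-Cr_j\ra|
  \le\Bigl|\frac1n\sum_if(X_i^+)(\wh s_j-s_j)(X_i)\Bigr|+\eta R\|f\|
  \le cz^b\|f\|_\eps .
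\]
A second application of Lemma \ref{lma:weights} gives
$\|\wh r_j-r_j\|_\eps\le cz^b$. By \eq{eq:empnorm}, Lemma \ref{lma:bayes}
applies with $e=cz^b$.

Suppose that $j<t$. Then $\lambda=z^{b/(1+b\nu)}=z^{b(1-\theta)}$, and since
$1/2\le b\le1$,
\[
  \frac{z^b}\lambda=z^{b\theta},\qquad \lambda^\nu=z^\theta,\qquad
  \frac\eta\lambda\le z^{1-b(1-\theta)}\le z^\theta,\qquad
  z^{b\theta}\bigl(\eta^{1/2}+\lambda^{\nu/2}\bigr)\le2z^\theta .
\]
Therefore
\[
  |\la f,\wh m_j-m_{\mu_j}\ra|\le
  c_1\bigl(z^{b\theta}\|f\|_2+z^\theta\|f\|\bigr),
\]
where $c_1\ge1$ depends neither on $j$ nor on $\Gamma$. Choose $\Gamma$ so that
$\Gamma^{b(1-\theta)}=c_1$. Since $z_{j+1}=\Gamma^{1-\theta}z^\theta$, we
obtain \eq{eq:induction} for $j+1$.

For $j=t$ we have $\lambda=z^{b/(1+\nu)}$. Lemma \ref{lma:bayes} and
$\|f\|_2\le\|f\|$ give
\[
  \|\wh m_t-m_{\mu_t}\|\le c\,(z^b/\lambda+\lambda^\nu)
  =2c\,z_t^{b\nu/(1+\nu)}\le2c\,\Gamma\eta^{\gamma_t}.\qedhere
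\]
\end{proof}

\subsection{The lower bounds}

The hidden state descends a ladder of levels $J,\dots,0$ and carries a sign,
which the observations never reveal. Under the predictive distribution, most of
the mass at each level is on unsigned states. A particular observation $y^*$
excludes those states, and so magnifies the mass that carries the sign. The
signed and unsigned states have nearly equal kernel means, and for this reason
the magnification is compatible with (F2).

We first give the construction for general kernels. Fix $J\ge0$, and suppose
that the following are given, for $0\le l\le J$ and $i\in\{+,-,0\}$.
\begin{enumerate}
\item[(i)] A probability $P_X$ and disjoint sets
$\Omega_\zeta,\Omega_a,\Omega_l^i\subset\cX$ of probabilities $1/2$, $1/4$ and
$v_l/3$, where $v_0\ge\dots\ge v_J>0$ and $\sum_lv_l\le1/28$. Probability
densities $\zeta\le4$, $a\le8$ and $u_l^i\le6/v_l$ with respect to $P_X$, each
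vanishing outside the corresponding set.
\item[(ii)] A probability $Q$ on $\cY$, a point $y^*$, and functions
$0\le\psi_l\le\phi\le1$ with $\psi_l(y^*)=1$, $\int\phi\,dQ=1/8$ and
$\int\psi_l\,dQ=h_l\in(0,1/64]$.
\item[(iii)] Numbers $0<\tau_l\le v_l$ with $\tau_{l+1}=8\tau_lh_l$. For $l=J$
this defines $\tau_{J+1}$.
\end{enumerate}
Let $B$ be the covariance operator of $Q$. In both of our applications $C$ and
$B$ are injective, and the norms $|u|_\cX=\|C^{-\beta}u\|$ and
$|g|_\cY=\|B^{-\nu}g\|$ are finite for all functions that appear. We identify
probabilities on $\cX$ with their densities, and put
\[
  \kappa_l=\max_{i,i'}\|m_{u_l^i}-m_{u_l^{i'}}\|,\qquad
  T=\sum_{l=0}^J\tau_l,\qquad
  \mu^\sigma=(1-T)a+\sum_{l=0}^J\tau_lu_l^{\sigma_l}
\]
for $\sigma=(\sigma_0,\dots,\sigma_J)\in\{+,-\}^{J+1}$. Testing against
$u_0^+$, for which $\|u_0^+\|_2\ge1$, shows that
\begin{equation}\label{eq:separation}
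  \|m_{\mu^\sigma}-m_{\mu^{\sigma'}}\|\ge\tau_0/\|u_0^+\|
  \qquad\text{if }\sigma_0\ne\sigma_0'.
\end{equation}

\begin{lma}\label{lma:ladder}
There are a likelihood and two transition kernels $K^+,K^-$ with the following
properties. Both kernels leave $P_X$ invariant and satisfy \eq{eq:doeblin}, and
$K^+(x,\cdot)$ is within $\tau_{J+1}$ of $K^-(x,\cdot)$ in total variation for
all $x$. Under $K^\iota$, one filtering step with observation $y^*$ acts as the
shift
\[
  \mu^{(\sigma_0,\dots,\sigma_J)}\longmapsto
  \mu^{(\sigma_1,\dots,\sigma_J,\iota)},
\]
and the predictive law of the observation is $Q$. Starting from any
$\mu^\sigma$, Assumption (F) holds along $y^*,y^*,\dots$ with
\begin{equation}\label{eq:radius}
  R=|\zeta|_\cX+|a|_\cX+|\phi|_\cY+|1-\phi|_\cY
  +\sum_{l=0}^J\tau_l\Bigl(\max_i|u_l^i|_\cX+\kappa_l|\psi_l|_\cY\Bigr).
\end{equation}
\end{lma}

\begin{proof}
Let $\Omega=\Omega_a\cup\bigcup_{l,i}\Omega_l^i$, so that $P_X(\Omega)\le2/7$.
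For $x\in\Omega$, let $K^\iota(x,\cdot)$ have density
$\frac78\zeta+\frac18\chi_x$, where
\[
  \chi_x=\begin{cases}
  a, & x\in\Omega_0^+\cup\Omega_0^-\cup\Omega_0^0,\\
  u_{l-1}^+, & x\in\Omega_l^+\cup\Omega_l^0,\ l\ge1,\\
  u_{l-1}^-, & x\in\Omega_l^-,\ l\ge1,\\
  \dfrac{(1-T-\tau_0)a+\sum_{l=0}^J(\tau_l-\tau_{l+1})u_l^0
  +\tau_{J+1}u_J^\iota}{1-T}, & x\in\Omega_a .
  \end{cases}
\]
In the last case the coefficients are nonnegative and sum to one.

Let $w=\int_\Omega(\frac78\zeta+\frac18\chi_x)\,dP_X(x)$. We claim that
$w\le1$. On $\Omega_\zeta$ we have $w\le\frac27\cdot\frac78\cdot4=1$, and on
$\Omega_a$ we have $w\le\frac27$. Each $\Omega_l^i$ is entered either from
level $l+1$ or from $\Omega_a$, but not from both. It receives mass at most
$v_l/8$ in either case, so $w\le6/8$ there. Elsewhere $w=0$. For
$x\notin\Omega$, let $K^\iota(x,\cdot)$ be the probability $\varpi$ with
density $(1-w)/(1-P_X(\Omega))$. Then $P_X$ is invariant.

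The complement of $\Omega\cup\Omega_\zeta$ has $P_X$-probability at least
$3/14$, and $w$ vanishes there. Hence the chain moves into $\cX\setminus\Omega$
with probability at least $3/14$ from every state, which gives
\eq{eq:doeblin}. The total variation distance between $K^+(x,\cdot)$ and
$K^-(x,\cdot)$ is $\tau_{J+1}/(8(1-T))$ on $\Omega_a$, is smaller outside
$\Omega$, and is zero elsewhere.

Define the likelihood with respect to $Q$ by
\[
  p(\cdot|x)=\begin{cases}
  8\phi, & x\in\Omega_a,\\
  \psi_l/h_l, & x\in\Omega_l^+\cup\Omega_l^-,\\
  (\phi-\psi_l)/(\frac18-h_l), & x\in\Omega_l^0,\\
  \frac87(1-\phi), & x\notin\Omega.
  \end{cases}
\]
Put $\sigma_{J+1}=\iota$. By (iii), the predictive density is
\begin{equation}\label{eq:predictive}
  \pi=\mu^\sigma K^\iota=\frac78\zeta+\frac{1-T}8a+
  \sum_{l=0}^J\tau_l\Bigl(\bigl(\tfrac18-h_l\bigr)u_l^0
  +h_lu_l^{\sigma_{l+1}}\Bigr).
\end{equation}
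Multiplying by the likelihood, we obtain
\begin{equation}\label{eq:posterior}
  p(y|\cdot)\,\pi=(1-\phi(y))\zeta
  +\phi(y)\Bigl((1-T)a+\sum_l\tau_lu_l^0\Bigr)
  +\sum_l\tau_l\psi_l(y)\bigl(u_l^{\sigma_{l+1}}-u_l^0\bigr).
\end{equation}
This integrates to one for every $y$. The observation therefore has law $Q$,
and \eq{eq:posterior} is the posterior density. At $y^*$ it equals
$\mu^{(\sigma_1,\dots,\sigma_J,\iota)}$.

The densities $\mu^\sigma$, (\ref{eq:predictive}) and (\ref{eq:posterior}) are
mixtures of $\zeta$, $a$ and the $u_l^i$, with weight at most $\tau_l$ on level
$l$. Their norms $|\cdot|_\cX$ are thus at most $R$. This gives (F1), and also
(F3) because $\|\cdot\|_2\le|\cdot|_\cX$. Finally, integrate $f\in\Hx$ against
\eq{eq:posterior}. The result is a linear combination of $1-\phi$, $\phi$ and
the $\psi_l$, with coefficients bounded by $\|f\|$, $\|f\|$ and
$\tau_l\kappa_l\|f\|$, respectively. This gives (F2).
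\end{proof}

For part (a) of the theorems, we take $J=t$, the kernel $K^+$, and the initial
signs $(+,\dots,+,\pm)$. For part (b), we take $J=t-1$, the initial signs
$(+,\dots,+)$, and the kernels $K^\pm$. In both cases the signs at level $0$
differ at time $t$, so that \eq{eq:separation} applies. In (a), the initial
kernel means are within $\tau_t\kappa_t$. In (b), the two models share $P_X$
and the likelihood, and coupling the $n$ transitions shows that the training
laws are within $n\tau_t$. It remains to choose the ingredients so that
\eq{eq:radius} is bounded, $\tau_0$ is as large as possible, and
\begin{equation}\label{eq:goal}
  \tau_t\kappa_t\le\eta\quad\text{in (a)},\qquad
  2\tau_t\le1/n\quad\text{in (b)}.
\end{equation}
Put $s=2\beta+1$, and note that $1+1/s=1/b$ and $1+1/(b\nu)=1/\theta$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $P_X$ and $Q$ be uniform, and let $y^*=0$. Then $C$ and $B$ are the Fourier
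multipliers in \eq{eq:kernels}. The norms $\|\cdot\|_{\Hx}$ and $|\cdot|_\cX$
are equivalent to the Sobolev norms of orders $1$ and $s$, and
$|g|_\cY^2=\sum_\omega|\wh g(\omega)|^2\,\wh k_\cY(\omega)^{-2\nu-1}$.

Fix a smooth $\psi:\R\to[0,1]$ supported in $(-1,1)$, with
$\psi(0)=\int\psi=1$. Fix also a smooth $\phi$ as in (ii) that equals $1$ on
$[-1/32,1/32]$, and let $\psi_l(y)=\psi(y/h_l)$ for $|y|\le1/2$. The Fourier
coefficients of $\psi_l$ are $h_l\wh\psi(h_l\omega)$, and $\wh\psi$ decays
faster than any power. Summation gives
\begin{equation}\label{eq:bump}
  |\psi_l|_\cY\le c\,h_l^{-\nu}\log^{2\nu+1}(1/h_l).
\end{equation}

Take disjoint arcs $\Omega_\zeta$, $\Omega_a$ and $I_l$ of lengths $1/2$, $1/4$
and $v_l$. Let $\zeta$ and $a$ be copies of $\psi$, rescaled to their arcs and
normalized. Divide $I_l$ into $3N_l$ equal cells, and assign them cyclically to
$\Omega_l^+,\Omega_l^-,\Omega_l^0$. Let $u_l^i$ be $6/v_l$ times the sum of the
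copies of $\psi$ rescaled to the cells of $\Omega_l^i$. These are densities
with the bounds required in (i), and
\begin{equation}\label{eq:combs}
  |u_l^i|_\cX\le c\,v_l^{-1}(N_l/v_l)^s,\qquad
  \|u_l^i\|\le c\,N_l/v_l^2,\qquad \kappa_l\le c/N_l .
\end{equation}
Indeed, the first two bounds follow by differentiating, and interpolating
between integer orders. For the third, the functions $u_l^i$ are translates of
one another by some $|x|\le v_l/N_l$. From
$|1-\exp(2\pi\sqrt{-1}\,\omega x)|\le2\pi|\omega x|$ we get
$\kappa_l\le c\,(v_l/N_l)\|u_l^+\|_2\le c/N_l$.

Starting from a small $\tau_0$, define recursively $L_l=\log(1/\tau_l)$ and
\[
  v_l=\frac1{L_l},\qquad N_0=1,\quad
  N_l=\bigl\lceil(\tau_lL_l^{s+2})^{-1/s}\bigr\rceil\ \ (l\ge1),\qquad
  h_l=\Bigl(\frac{\tau_lL_l^{2\nu+2}}{N_l}\Bigr)^{1/\nu},
\]
with $\tau_{l+1}=8\tau_lh_l$. If $L_0$ exceeds a constant depending on
$\beta,\nu$, then by induction
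$\tau_l^{3/\nu}\le h_l\le\tau_l^{1/(2\nu)}/8$, and hence
\begin{equation}\label{eq:growth}
  \Bigl(1+\frac1{2\nu}\Bigr)L_l\le L_{l+1}\le\Bigl(1+\frac3\nu\Bigr)L_l .
\end{equation}
In particular $\sum_lv_l\le(2\nu+1)/L_0$, and (i)--(iii) hold for large $L_0$.
By Eqs.~(\ref{eq:bump}) and (\ref{eq:combs}), the $l$th term of the sum in
\eq{eq:radius} is at most $c/L_l$. Thus $R$ is at most a constant $R_0$ that
does not depend on $J$ or $\tau_0$.

For $l\ge1$ we have $\log(N_l/\tau_l)\ge L_l/b-c\log L_l$. Consequently
\[
  L_1\ge\frac{1+\nu}\nu L_0-c\log L_0,\qquad
  L_{l+1}\ge\frac{L_l}\theta-c\log L_l\quad(l\ge1).
\]
Multiply the second inequality by $\theta^l$ and sum over $1\le l<t$. By
\eq{eq:growth}, $\log L_l\le\log L_0+cl$, so that
$\sum_{l\ge0}\theta^l\log L_l\le c\log L_0$. We obtain
$(\gamma_t/b)L_t\ge L_0-c\log L_0$. Using $\kappa_t\le c/N_t$ and the same
estimate for $\theta^t\log L_t$, we conclude that
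\begin{equation}\label{eq:depth}
  \min\Bigl\{\gamma_t\log\frac1{\tau_t\kappa_t},\
  \frac{\gamma_t}b\log\frac1{2\tau_t}\Bigr\}\ge L_0-c_2\log L_0,
\end{equation}
with $c_2$ independent of $t$. The first entry is needed only when $J=t$.

Let $z=\eta^{\gamma_t}$ in (a) and $z=n^{-\gamma_t/b}$ in (b), and choose
\[
  L_0=\log(1/z)+c_3\bigl(1+\log\log(e/z)\bigr).
\]
Then $c_3\le L_0\le(1+c_3)\log(e/z)$. For a sufficiently large constant $c_3$,
the right hand side of \eq{eq:depth} is therefore at least $\log(1/z)$, which
gives \eq{eq:goal}. By Eqs.~(\ref{eq:separation}) and (\ref{eq:combs}), the
kernel means at time $t$ differ by at least $\tau_0/(cL_0^2)\ge\Phi(z)$.
\end{proof}

For the Mat\'ern kernel, the computation leading to \eq{eq:bump} gives
$|\psi_l|_\cY\le c\,h_l^{-\nu'}$. The rest of the proof is unchanged, with
$\nu'$ in place of $\nu$.

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
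Constants may now depend on $t$. On a finite set with a measure of full
support, $C$ coincides with the integral operator of the kernel on $L^2(P_X)$,
and
\[
  |u|_\cX=\|C^{-s/2}u\|_2,\qquad \|u\|=\|C^{-1/2}u\|_2,\qquad
  \|m_u\|=\|C^{1/2}u\|_2 .
\]
Similarly $|g|_\cY=\|B^{-\nu-1/2}g\|_{L^2(Q)}$. For the Gaussian kernel and a
product measure these operators are tensor products, so the norms of product
functions factorize.

Let $\cX=\{-3,\dots,J\}\times\prod_{l=0}^JD_l$, where $D_l\subset\R^2$ consists
of the vertices of an equilateral triangle of side $d_l\le1$, labelled
$+,-,0$. Let $P_X$ be the product of the uniform measures on the $D_l$ and a
measure on the first factor. The latter gives mass $1/2$ to $-1$, mass $1/4$ to
$-2$, mass $v_l=1/(28(J+1))$ to each $l\ge0$, and the remainder to $-3$.
Writing $x=(x_*,x_0,\dots,x_J)$, set
\[
  \Omega_\zeta=\{x_*=-1\},\qquad\Omega_a=\{x_*=-2\},\qquad
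  \Omega_l^i=\{x_*=l,\ x_l=i\},
\]
and take normalized indicators as the densities. The integral operator on $D_l$
has an eigenvalue in $[1/3,1]$ on the constants, and the eigenvalue
$(1-e^{-d_l^2/2})/3$ on their orthogonal complement. With $d_0=1$, it follows
that
\[
  |\zeta|_\cX+|a|_\cX+\|u_0^+\|\le c,\qquad
  |u_l^i|_\cX\le c\,d_l^{-s},\qquad\kappa_l\le c\,d_l .
\]

Let $\cY=\{0,1\}\times\prod_{l=0}^J\{-\rho_l,0,\rho_l\}$ and $y^*=0$. Let $Q$
be the product measure that gives mass $1/8$ to $0$ in the first factor, and
masses $\frac{1-p}2,p,\frac{1-p}2$ in factor $l$, where $p=8h_l\le1/8$. The
constant function is an eigenfunction on factor $l$ if $q=e^{-\rho_l^2/2}$
solves
\[
  \tfrac12(1-p)(1+q^4)+pq=(1-p)q+p .
\]
The left hand side is the larger at $q=1/4$ and the smaller at $q=3/4$, so we
may choose a solution between these values. The eigenvalue is then at least
$1/4$. By compactness, the smallest eigenvalue of the Gram matrix of the three
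points is bounded away from zero, and so all eigenvalues of the integral
operator on this factor are at least $p/c$. Let $\phi$ be the indicator that
the first coordinate is $0$, and let $\psi_l$ be $\phi$ times the indicator
that the coordinate in factor $l$ is $0$. Then (ii) holds, and
\[
  |\phi|_\cY+|1-\phi|_\cY\le c,\qquad
  |\psi_l|_\cY\le c\,p^{-\nu-1/2}p^{1/2}\le c\,h_l^{-\nu}.
\]

Choose $d_l=\tau_l^{1/s}$ for $l\ge1$, and $h_l=(\tau_ld_l)^{1/\nu}/8$ for
$l\ge0$. For small $\tau_0$, conditions (i)--(iii) hold and \eq{eq:radius} is
bounded. Moreover $\tau_1=\tau_0^{(1+\nu)/\nu}$ and
$\tau_{l+1}=\tau_l^{1/\theta}$ for $l\ge1$. Hence $\tau_t=\tau_0^{b/\gamma_t}$,
and in (a), $\tau_t\kappa_t\le c\,\tau_0^{1/\gamma_t}$. Thus \eq{eq:goal} holds
for $\tau_0=\eta^{\gamma_t}/c$ in (a) and $\tau_0=n^{-\gamma_t/b}/c$ in (b),
with $c$ large. \eq{eq:separation} completes the proof.
\end{proof}

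\begin{proof}[Proof of Corollary \ref{cor:minimax}]
By Chebyshev's inequality, the data are $8n^{-\alpha}$-accurate with
probability at least $1-5/64>9/10$. Theorem \ref{thm:upper} gives the upper
bounds, with $\alpha=1/2$ when $\mu_0$ is known.

Suppose that, in both models of one part of Theorem \ref{thm:lower}, an
estimator has error less than $\|m_{\mu_t}-m_{\mu_t'}\|/2$ with probability at
least $9/10$. The two events are disjoint, so the laws of the data differ by at
least $4/5$ in total variation. This contradicts (b). It also contradicts (a)
with $\eta=n^{-\alpha}$, where the laws coincide once the same $\wh m_0$ is
supplied in both models. The last assertion follows because $\Phi(z)\to0$ if
and only if $z\to0$.
\end{proof}

\subsection{The example for typical observations}

At each step of this example, a large $\delta_j$ creates a new error through
its bias, and a small $\delta_j$ amplifies the error already present.

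\begin{proof}[Proof of Theorem \ref{thm:typical}]
Constants may depend on $t$. Let $p=1/(4t)$ and
$\cX=\{0,\dots,t\}\times\{1,2,3\}$. For $j<t$, the state $(j,1)$ moves to
$(j+1,1)$ with probability $1-p$ and to $(j+1,2)$ otherwise, while $(j,2)$ and
$(j,3)$ move to $(j+1,3)$. From $(t,i)$ the next state is uniform on $\cX$. The
invariant probability $P_X$ is positive and depends only on $t$. Let $\mu_0$ be
the point mass at $(0,1)$.

Put $\sigma_j=\eta^{(4/5)^j/4}$, so that $\sigma_0^4=\eta$ and
$\sigma_{j-1}^4=\sigma_j^5$, and assume that $\sigma_t\le p$. The state $(j,2)$
emits $(1,1,0)$, and $(j,3)$ emits $(0,0,1)$. The state $(j,1)$ emits
$(1,0,\xi_j)$, where $\xi_j=\sigma_j$ with probability $1-p$ and
$\xi_j=-\sigma_j(1-p)/p$ otherwise. Thus $\xi_j$ has mean zero and variance
$V_j=\sigma_j^2(1-p)/p$. Let $\cY$ be the set of emitted values, with
$k_\cY(y,y')=\la y,y'\ra/2\le1$.

The sequence $y_j=(1,0,\sigma_j)$ has probability $(1-p)^{2t}\ge1/2$, and $y_j$
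is emitted only by $(j,1)$. Along this sequence we may take
\[
  (S_jf)(y)=f(j,1)\,(y^{(1)}-y^{(2)})+f(j,2)\,y^{(2)} .
\]
The matrix $C_{WW}^{(j)}$ is block diagonal. Its upper $2\times2$ block is
invertible and depends only on $t$, and $S_j$ maps into the corresponding
subspace. This gives (F2) with $R$ independent of $\eta$. Conditions (F1) and
(F3) hold because $C$ is the diagonal matrix with entries $P_X(x)$.

Kernel means on $\cX$ are vectors of masses. Let $\wh m_0$ have mass $1$ at
$(0,1)$ and mass $\eta$ at $(0,3)$. We show by induction that $\wh m_j$ is
supported on the states $(j,i)$, with masses $a_1>0$ and $a_2,a_3\ge0$ such
that
\begin{equation}\label{eq:leak}
  (a_2+a_3)/a_1\ge\sigma_j^4/c .
\end{equation}
This holds for $j=0$. Each inversion in \eq{eq:predict} multiplies the mass at
$x$ by $P_X(x)/(P_X(x)+\eps_j)$. The ratio of any two of these factors is
bounded uniformly in $\eps_j$. Hence, if the claim holds for $j-1$, the weights
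$w_i=\wh r_j(j,i)P_X(j,i)$ satisfy $w_1>0$, $1/c\le w_2/w_1\le c$ and
$w_3/w_1\ge\sigma_j^5/c$, and all other weights vanish.

A common factor in the weights or in $k_\cY$ can be absorbed into $\delta_j$.
We may thus take $w_1=1$ and drop the factor $1/2$ in $k_\cY$, with
$\delta_j=\lambda^2$ still arbitrary. Then
\[
  \wh C_{WW}=G\oplus(V_j+w_3),\qquad
  G=\begin{pmatrix}1+w_2&w_2\\ w_2&w_2\end{pmatrix}.
\]
Let $\varphi(x)=x/(x^2+\lambda^2)$ and $D=\det(G^2+\lambda^2I)$. Since
$\det G=w_2$, a check on the two eigenvalues gives
$\varphi(G)=(\lambda^2G+w_2^2G^{-1})/D$. The first column of $G^{-1}$ is
$(1,-1)^T$. Therefore \eq{eq:update} yields
\[
  a_1=\varphi(G)_{11}=\frac{\lambda^2(1+w_2)+w_2^2}D,\qquad
  a_2=\frac{\lambda^2w_2(1+2w_2)}D,\qquad
  a_3=w_3\sigma_j\,\varphi(V_j+w_3).
\]
If $\lambda\ge\sigma_j^2$, then
$a_2/a_1\ge\min\{\lambda^2,1\}/c\ge\sigma_j^4/c$. If $\lambda<\sigma_j^2$, then
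$\lambda\le V_j$, and since $a_1\le(G^{-1})_{11}=1$,
\[
  \frac{a_3}{a_1}\ge\frac{w_3\sigma_j}{2(V_j+w_3)}
  \ge\frac1c\min\Bigl\{\frac{w_3}{\sigma_j},\sigma_j\Bigr\}
  \ge\frac{\sigma_j^4}c .
\]
This proves \eq{eq:leak}. At time $t$ the true masses are $(1,0,0)$. Either
$a_1\le1/2$ or $a_2+a_3\ge\sigma_t^4/(2c)$, and in both cases the error is at
least a constant multiple of $\sigma_t^4=\eta^{(4/5)^t}$.
\end{proof}

\end{document}
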